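# Label Differential Privacy via Aggregation Is Universal, up to a Change of Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Brahmbhatt et al. showed that summing the rows of a dataset with secret Gaussian weights gives *label differential privacy* (label-DP) without additive noise, and that linear regression survives. We determine how much more an arbitrary distribution of weights can achieve. Up to arbitrarily small errors and a privacy cost that vanishes as the dataset grows, noise-free aggregation has exactly the power of a trusted curator who receives the data in a random basis. In particular, it supports regression over any bounded finite class $\mathcal F$ with excess mean squared error $O((\log|\mathcal F|+d\log n)/(\varepsilon n))$, given $n$ examples with $d$ public features and non-degenerate labels. For binary labels and generic features, a *single* aggregate implements any label-DP algorithm.

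We also show that the change of basis has a cost. Every aggregation mechanism incurs error $\Omega(\sqrt d/(\varepsilon n))$ in selecting the best of $d$ features, where a trusted curator achieves $O(\log d/(\varepsilon n))$. This lower bound is tight up to logarithmic factors.

## 1 Introduction

Label differential privacy [6] protects the labels of a training set and treats its features as non-sensitive. It is usually obtained by adding noise. Brahmbhatt, Saket, Havaldar, Nasery, Makhija and Raghuveer [1] asked what aggregation can provide by itself. Their mechanism wtd-FLAg (weighted feature and label aggregation) publishes weighted sums of the examples, with secret i.i.d. Gaussian weights. It is label-DP whenever the labels are far from linear in the features, and it approximately preserves the optimum of linear regression.

The output distribution of wtd-FLAg depends only on the second moments of the data, so no sharper analysis can extend it to general nonlinear regression. For neural regression, [1] uses a different mechanism that adds noise to some labels. This raises the question of whether the restriction comes from the Gaussian weights or from aggregation itself.

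**Informal description of our results.** We allow any distribution of weights that is independent of the labels. One obstruction is immediate. Anyone holding the aggregates of a dataset can compute the aggregates of every dataset obtained from it by recombining the columns linearly. We show that this is the only obstruction. Any algorithm can be run inside the aggregates, revealing only its output and $d+1$ Gaussian aggregates, provided that its input is expressed in the basis which those Gaussian aggregates define.

**Contributions of this paper:**

- We characterize noise-free aggregation in terms of trusted curators (Theorem 1), and deduce nonlinear regression at rate $\tilde O(1/n)$ (Corollary 2).
- We show that one aggregate can implement any algorithm on a finite family of datasets with distinct column spaces (Theorem 3).
- We prove a nearly tight lower bound for feature selection, valid for all weights, any number of aggregates and any learner (Theorem 4).

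**Organization of the paper.** Section 2 reviews earlier work. Section 3 states the mechanisms and results, Section 4 outlines the proofs, and Section 5 collects tools. Sections 6 and 7 analyze the two mechanisms, and Section 8 proves the lower bound. The utility analyses are deferred to Appendices A and B.

## 2 Related Work

**Privacy of random projections.** Blocki et al. [5] showed that Gaussian projections are private on well-conditioned data, and Sheffet [14] applied this to regression. For label-DP, [1] replaced the singular value assumption by a lower bound on the regression loss. Sharper analyses of Gaussian weights appear in [13, 18], and Upadhyay [17] showed that several other projections are not private. All of these concern particular distributions of weights.

**Randomized encodings.** Ishai and Kushilevitz [12] encoded branching programs by random affine maps that reveal only the output. Applebaum, Ishai and Kushilevitz [2] developed such encodings for arithmetic circuits. Our Lemma 8 is a real-valued form of the encoding of [12], and we do not claim its idea as new.

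The closest results in spirit are [10, 4], which show that the shuffle model can emulate a trusted curator. There, each user may apply an arbitrary nonlinear map to their record. Here a record can only be multiplied by scalars, with the same scalar applied to all its coordinates, and nothing can be added to it.

**Private selection.** Lower bounds of order $\sqrt d$ are known for robust shuffle protocols [7], and for Gaussian-noise aggregation queries whose privacy is accounted by composition [3]. Those models permit nonlinear queries, and their proofs use the fact that the randomness can be split among the users. Theorem 4 is incomparable with them. It covers arbitrarily correlated secret weights, needs only label privacy, and makes no assumption about how privacy is proved.

## 3 Problem Definition, Our Aggregation Mechanisms and Results

A dataset is a matrix $A=[X\,|\,y]\in\mathbb R^{n\times D}$ of full column rank, where $D=d+1$. Its rows are $(x_i,y_i)$, and $\mathsf{val}(A,f)=\sum_i(y_i-f(x_i))^2$. Following [1], we call $A$ *$\gamma$-admissible* if $|y_i|\le1$ for all $i$ and $\min_\beta\|y-X\beta\|_2^2\ge\gamma n$.

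**Definition (Label-DP).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-label-DP if $\Pr[\mathcal M(A)\in E]\le e^\varepsilon\Pr[\mathcal M(A')\in E]+\delta$ for all events $E$ and all $\gamma$-admissible $A,A'$ differing in one label.

**Definition (Aggregator).** An aggregator draws a secret matrix $W\in\mathbb R^{n\times m}$ and outputs the $m$ aggregates $W^{\mathsf T}A$. It is *oblivious* if the law of $W$ does not depend on $A$, and *feature-aware* if that law depends only on $X$.

The mechanism wtd-FLAg is the oblivious aggregator with i.i.d. $N(0,1)$ entries. Throughout, $(\varepsilon_0,\delta_0)$ denotes its privacy parameters when $m=D$. By Fact 5 below, $\varepsilon_0=O(n^{-1/2})$ for fixed $d,\gamma,\delta_0$.

**Definition (Equivalence).** Two mechanisms are *$\eta$-equivalent* on a family of datasets if each has a randomized post-processing that is within total variation distance $\eta$ of the other on every dataset in the family.

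Equivalent mechanisms have essentially the same utility and privacy. If one is $(\varepsilon,\delta)$-label-DP, the other is $(\varepsilon,\delta+(1+e^\varepsilon)\eta)$-label-DP.

**Definition (Curator).** A curator $M$ of precision $\kappa\ge1$, length $\ell$ and width $S$ acts on a real $n\times D$ matrix as follows. It draws $u$ uniformly from $[0,1)$ and replaces every entry $t$ by the integer $\lfloor\kappa t+u\rfloor$. It then runs a branching program, drawn independently from a fixed distribution. The program starts in state $1\in[S]$. Each of its $\ell$ steps reads one prescribed entry and updates the state by an arbitrary rule. The final state is the output.

Every randomized function of the rounded entries, truncated to a finite range and with finitely many outputs, is a curator. Polynomial-time algorithms with logarithmic working memory have polynomial length and width.

Let $G\in\mathbb R^{n\times D}$ be standard Gaussian. The *blinded* version of $M$ is
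$$\mathsf{Blind}_M(A)=\big(Z,\,M(\tilde A)\big),\qquad Z=G^{\mathsf T}A,\quad \tilde A=AZ^{-1}.$$
Thus $Z$ is an output of wtd-FLAg. The curator's input $\tilde A$ is unchanged if $A$ is replaced by $A\Theta$ for an invertible $\Theta$.

If $M$ is $(\varepsilon,\delta)$-DP under replacement of one row, then $\mathsf{Blind}_M$ is $(\varepsilon+\varepsilon_0,\delta+\delta_0)$-label-DP. Indeed, for fixed $Z$, changing a label changes one row of $AZ^{-1}$, so adaptive composition applies.

Our first mechanism uses random affine functions $E_a(T)=\operatorname{tr}(C_a^{\mathsf T}T)+c_a$, which are built from $M$ in Section 6.

> **Algorithm 1: garbled-wtd-FLAg**
>
> **Input:** a dataset $A$ and a scale $\lambda$.
>
> 1. Draw $G$, the pairs $(C_a,c_a)$, and independent standard Gaussian elements $\Xi_a$ of the space of trace-zero $D\times D$ matrices.
> 2. Set $W_a=C_a+G\,(c_aI/D+\lambda\Xi_a)^{\mathsf T}$ and $W=[G\,|\,W_1\,|\,W_2\,|\cdots]$.
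>
> **Output:** $W^{\mathsf T}A$.

**Theorem 1.** *Let $\eta\in(0,1)$.*

*(i) For every curator $M$ there is an oblivious aggregator with $m=\mathrm{poly}(d,\kappa,\ell,S,1/\eta)$ that is $\eta$-equivalent to $\mathsf{Blind}_M$ on all datasets. If $X$ is fixed and the law of the curator's program may depend on $X$ and $G^{\mathsf T}X$, the same holds with a feature-aware aggregator.*

*(ii) Conversely, for every $(\varepsilon,\delta)$-label-DP aggregator there is a curator $M$ such that $\mathsf{Blind}_M$ is $(\varepsilon+\varepsilon_0,\delta+\delta_0+\eta)$-label-DP and, with probability at least $1-\eta$, determines a sample of $W^{\mathsf T}A$ up to error $\eta\|Z\|_2$. The curator depends on $X$ only if the aggregator does.*

For $\varepsilon\le1$ and $\delta\le1/2$, put $L=\log(2/\delta)$. Our utility results assume
$$\gamma n\ge C(d+L)L/\varepsilon^2 \tag{1}$$
for a large absolute constant $C$. Up to that constant, this is the condition under which [1] permits $d+1$ aggregates.

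**Corollary 2.** *Assume (1), and let $\mathcal F$ be a finite class of functions $\mathbb R^d\to[-1,1]$. There is an $(\varepsilon,\delta)$-label-DP feature-aware aggregator from whose output one can compute a regressor $\hat f$, not necessarily in $\mathcal F$, with the following guarantee. On every $\gamma$-admissible dataset, with probability at least $0.9$,*
$$\frac1n\mathsf{val}(A,\hat f)\le\frac1n\min_{f\in\mathcal F}\mathsf{val}(A,f)+O\!\left(\frac{\log|\mathcal F|+d\log n}{\gamma\varepsilon n}\right).$$

Our second mechanism applies to a finite family $A_1,\dots,A_J$ of possible datasets. Let $\mathcal M$ be any mechanism with outputs in $[q]$, and put $p_j(o)=\Pr[\mathcal M(A_j)=o]$.

> **Algorithm 2: hashed-wtd-FLAg**
>
> **Input:** a dataset $A$ from the family and a public function $h:\mathbb R^D\to[q]$.
>
> 1. Draw $w\in\mathbb R^n$ with density proportional to $e^{-\|w\|_2^2/2}\prod_{j=1}^Jp_j\big(h(w^{\mathsf T}A_j)\big)$.
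>
> **Output:** the single aggregate $w^{\mathsf T}A$.

The law of $w$ does not depend on which member of the family is the input.

**Theorem 3.** *Suppose $A_1,\dots,A_J$ have pairwise distinct column spaces. For every $\mathcal M$ and $\eta>0$ there is an $h$ for which Algorithm 2 is $\eta$-equivalent, on this family, to $(g^{\mathsf T}A,\mathcal M(A))$. Here $g\sim N(0,I_n)$ is independent of $\mathcal M$.*

Distinct nonzero vectors in $\{0,1\}^n$ are linearly independent. So if $n\ge d+2$, then for Lebesgue-almost every $X$ the hypothesis holds for the family of all nonzero $0/1$ labelings. Every label-DP algorithm with finitely many outputs is then implemented by one aggregate, at the extra privacy cost of one Gaussian aggregate.

Finally, say that a mechanism *selects a feature with error $\alpha$* if some learner, given its output and $X$, returns one of the $d$ regressors $x\mapsto x_c$ whose $\mathsf{val}$ is within $\alpha n$ of the best of them. This must hold with probability at least $0.9$ for every admissible $y$.

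**Theorem 4.** *Let $d\ge2$ be a power of two, $0<\varepsilon\le1$, $\delta\le\varepsilon/(100\sqrt d)$, $\gamma\le1/2$ and $n\ge2d/\varepsilon^2$. There is an $X\in\{-1,0,1\}^{n\times d}$ on which every $(\varepsilon,\delta)$-label-DP feature-aware aggregator that selects a feature with error $\alpha$ has*
$$\alpha\ge\frac{\sqrt d}{40\,\varepsilon n}.$$
*Conversely, under (1), for every $X$ with entries in $[-1,1]$ some such aggregator has $\alpha=O\big(\sqrt{dL\log d/\gamma}\,/(\varepsilon n)\big)$.*

### 3.1 Discussion of Results

Consider neural networks with $p$ weights and clipped outputs, whose weight norms and Lipschitz constants are polynomially bounded. Passing to a net gives $\log|\mathcal F|=O(p\log n)$, so Corollary 2 gives excess error $\tilde O((p+d)/(\gamma\varepsilon n))$. The neural guarantee of [1] needs additive noise, and it is vacuous for errors below order $n^{-1/4}$.

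A trusted curator selects a feature with error $O(\log d/(\varepsilon n))$ by the exponential mechanism. Theorem 4 therefore separates aggregation from central label-DP exponentially in the dependence on $d$. Its proof uses only $\pm1$ labels, so the hypothesis on column spaces in Theorem 3 cannot be dropped.

The two mechanisms mark the limits of the model and are not practical proposals. As in [1], arithmetic is exact and the weights are secret. Our weights are also correlated and need very high precision. The bound on $m$ in Theorem 1 is polynomial in $1/\eta$, and hence in $1/\delta$. We make no efficiency claim for Corollary 2 or Theorem 3.

## 4 Overview of our Techniques

**Theorem 1.** An affine encoding needs additive constants and access to individual entries, and an aggregator appears to have neither. Both become available once $Z$ is published. The learner can multiply every aggregate by $Z^{-1}$, and $G^{\mathsf T}\tilde A=I$. Weights of the form $G\xi$ therefore contribute the chosen constant vector $\xi$, and large random constants mask unwanted coordinates. We then approximate the curator by a polynomial and encode that polynomial as in [12].

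**Theorem 3.** We tilt the Gaussian law so that the aggregate of every possible dataset hashes to an output of $\mathcal M$ on that dataset. Planting a message in a hash value is familiar from steganography [11]. The issue here is that the messages planted for the *other* datasets must leave no trace. Their aggregates remain continuously distributed given the true aggregate, so a second moment calculation shows that their constraints average out.

**Theorem 4.** From one release, an attacker computes the releases for many shifted label vectors, as in lower bounds for linear sketches [8]. Each shift makes a chosen pair of features the only contenders, so the learner reveals the sign of a chosen sum of labels. A correlation argument in the style of [15] shows that $d/2$ such signs violate privacy.

## 5 Preliminaries

**Fact 5** ([1, Section 3], with constants suppressed). *There is an absolute constant $C_0$ such that, for $\varepsilon\le1$ and $\delta\le1/2$, wtd-FLAg with $m$ aggregates is $(\varepsilon,\delta)$-label-DP whenever $\gamma n\ge C_0(m+L)L/\varepsilon^2$.*

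We use the following standard facts; see [9] for the first three.

- Post-processing preserves privacy, and the parameters add under adaptive composition.
- For $Q$ candidates with scores of sensitivity $\mu$, the exponential mechanism is $\varepsilon$-DP. With probability $0.99$ it returns a candidate within $(2\mu/\varepsilon)\log(100Q)$ of the best.
- For $\varepsilon<1$, adding Gaussian noise of standard deviation at least $2\mu\sqrt L/\varepsilon$ to a statistic of $\ell_2$ sensitivity $\mu$ is $(\varepsilon,\delta)$-DP.
- The total variation distance between $N(v,\lambda^2I)$ and $N(0,\lambda^2I)$ is at most $\|v\|_2/\lambda$.

Let $r$ be the component of $y$ orthogonal to $\operatorname{col}(X)$. For an admissible dataset, $\gamma n\le\|r\|_2^2\le n$.

**Lemma 6.** *(a) For every dataset, $\Pr[\|\tilde A\|_F>D^{3/2}/\eta]\le\eta$.*

*(b) Let $G'\in\mathbb R^{n\times(d+k)}$ be standard Gaussian. Choose an orthonormal basis of $\operatorname{col}(G'^{\mathsf T}X)^\perp$ as a function of $G'^{\mathsf T}X$. The inner products of $G'^{\mathsf T}y$ with this basis have law $N(0,\|r\|_2^2I_k)$.*

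*Proof.* (a) Let the columns of $O$ be an orthonormal basis of $\operatorname{col}(A)$. Then $\tilde A=O\Gamma^{-1}$, where $\Gamma=G^{\mathsf T}O$ is standard Gaussian. The norm of row $j$ of $\Gamma^{-1}$ is the reciprocal of the distance from column $j$ of $\Gamma$ to the span of the other columns. That distance has law $|N(0,1)|$, so it is below $\eta/D$ with probability at most $\eta/D$. Take a union bound over $j$.

(b) These inner products equal those of $G'^{\mathsf T}r$, which has law $N(0,\|r\|_2^2I)$ and is independent of $G'^{\mathsf T}X$. ∎

## 6 Analysis of garbled-wtd-FLAg

A *triangular program* of size $s$ on an input $T\in\mathbb R^{n\times D}$ is a recurrence
$$v_j=a_{j0}(T)+\sum_{1\le k<j}a_{jk}(T)\,v_k,\qquad j=1,\dots,s,$$
with affine coefficients $a_{jk}$. Its *value* is $v_s$. In matrix form it reads $V(T)v=b(T)$, where $V(T)$ is lower triangular with unit diagonal.

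**Lemma 7.** *Let $M$ be a curator and $B\ge1$. From the coins of $M$ one can construct a triangular program of size $\mathrm{poly}(\kappa,\ell,S,B,1/\eta)$ whose value $P(T)$ satisfies*
$$\Pr\big[|P(T)-M(T)|>\eta\big]\le\eta\quad\text{for every }T\in[-B,B]^{n\times D}.$$
*The program lies in a finite set determined by $n,D,\kappa,\ell,S,B,\eta$.*

*Proof.* Put $\zeta=\eta/(2\ell\kappa)$ and $\Delta=\lceil2(B/\zeta)^2\log(2S\ell/\eta)\rceil$. Fix $u$ and the branching program. Let $Q_j(x)$ be the $0/1$ transition matrix of step $j$ when the entry it reads equals $x$ before rounding. For $x\in[-B,B]$ define
$$x^*=-B+\frac{2B}{\Delta}\,\mathrm{Bin}\Big(\Delta,\frac{x+B}{2B}\Big),\qquad \bar Q_j(x)=\mathbb E\,Q_j(x^*).$$
The entries of $\bar Q_j$ are Bernstein polynomials of degree at most $\Delta$. If step $j$ reads the entry $t_j$ of $T$, set
$$P(T)=e_1^{\mathsf T}\,\bar Q_1(t_1)\cdots\bar Q_\ell(t_\ell)\,(1,\dots,S)^{\mathsf T}.$$
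This is the expected final state when each step $j$ reads an independent sample of $t_j^*$.

With probability at least $1-2\ell\kappa\zeta=1-\eta$ over $u$, the rounding is constant on each interval $[t_j-\zeta,t_j+\zeta]$. Hoeffding's inequality gives $\Pr[|t_j^*-t_j|>\zeta]\le2e^{-\Delta\zeta^2/(2B^2)}$. For such $u$ we therefore have
$$|P(T)-M(T)|\le2S\ell\, e^{-\Delta\zeta^2/(2B^2)}\le\eta.$$

To compute $P$, take each coordinate $\pi$ of the row vector $e_1^{\mathsf T}\bar Q_1\cdots\bar Q_{j-1}$ and introduce variables $\pi,t_j\pi,\dots,t_j^\Delta\pi$. The next row vector is a fixed linear function of these. This gives a triangular program of size $\ell S(\Delta+1)+1$. It is determined by the positions read and by the values of each $Q_j$ at $\Delta+1$ points, so there are finitely many possibilities. ∎

**Lemma 8.** *For all $s,K,\eta$ there are independent random $R\in\mathbb R^{s\times s}$ and $\rho\in\mathbb R^s$ with the following property. Suppose $Vv=b$, where $V$ is lower triangular with unit diagonal and all entries of $V$ and $v$ lie in $[-K,K]$. Then*
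$$E=\big(RV,\ R(b+V\rho)\big)$$
*determines $v_s$, and its law is within total variation distance $\eta$ of that of $\big(R,\ R(v_se_s+\rho)\big)$.*

*Proof.* Let $\Lambda\ge1$. Take $R$ lower triangular with unit diagonal and independent entries $R_{ij}\sim N(0,\Lambda^{2(i-j)})$ for $j<i$. Take $\rho_1,\dots,\rho_{s-1}$ i.i.d. $N(0,\Lambda^2)$ and $\rho_s=0$.

Since $E=(RV,RV(v+\rho))$, it determines $v+\rho$, whose last coordinate is $v_s$. For the second claim, by independence it suffices to compare $v+\rho$ with $v_se_s+\rho$, and $RV$ with $R$. The first distance is at most $K\sqrt s/\Lambda$.

For the second, the rows of $RV$ are independent, and for $j<i$,
$$(RV)_{ij}=R_{ij}+\mu_{ij},\qquad\mu_{ij}=\sum_{k=j+1}^iR_{ik}V_{kj},\qquad \mathbb E\mu_{ij}^2\le sK^2\Lambda^{2(i-j-1)}.$$
Reveal each row from right to left. The entries $(RV)_{ik}$ with $k>j$ carry the same information as the entries $R_{ik}$ with $k>j$. Given them, $(RV)_{ij}\sim N(\mu_{ij},\Lambda^{2(i-j)})$. The chain rule now gives $\mathrm{KL}(RV\,\|\,R)\le s^3K^2/(2\Lambda^2)$. By Pinsker's inequality, the two distances sum to at most $\eta$ for large $\Lambda$. ∎

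**Proof of Theorem 1(i).** We prove $5\eta$-equivalence, which suffices after rescaling $\eta$.

Apply Lemma 7 with $B=D^{3/2}/\eta$. Add an independent uniform $U\in[0,1)$ to the last line of the program, so that its value is $P(T)+U$. Because the set of programs is finite, a single $K$ bounds all entries of $V$ and $v$ whenever $\|T\|_F\le B$. Draw $R$ and $\rho$ as in Lemma 8.

Once these choices are fixed, each of the $s^2+s$ entries of $E$ is an affine function $E_a(T)=\operatorname{tr}(C_a^{\mathsf T}T)+c_a$. Use these functions in Algorithm 1. Then $m=D(1+s^2+s)$, and no choice has depended on $A$.

The first block of the output is $Z$, which is almost surely invertible. So the output is in bijection with $Z$ together with the matrices
$$Y_a=W_a^{\mathsf T}AZ^{-1}=C_a^{\mathsf T}\tilde A+\frac{c_a}{D}I+\lambda\Xi_a,\qquad\operatorname{tr}Y_a=E_a(\tilde A). \tag{2}$$

By Lemma 6(a), $\|\tilde A\|_F\le B$ except with probability $\eta$. Condition on any $G$ for which this holds, and make three successive replacements.

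1. *Replace each $Y_a$ by $E_a(\tilde A)I/D+\lambda\Xi_a$.* By (2), this shifts $\lambda\Xi_a$ by the trace-free part of $C_a^{\mathsf T}\tilde A$. The law changes by at most $B\,\mathbb E\sum_a\|C_a\|_F/\lambda$. The sum is at most a constant times $\|R\|_F(1+\|\rho\|_2)$, uniformly over the finite set of programs. Choose $\lambda$ so that the change is at most $\eta$.

2. *Replace $E(\tilde A)$ by $\big(R,R((P(\tilde A)+U)e_s+\rho)\big)$.* By Lemma 8, applied conditionally on the program, this costs at most $\eta$.

3. *Replace $P(\tilde A)+U$ by $M(\tilde A)+U$.* Shifting $U$ by at most $\eta$ changes its law by at most $\eta$. By Lemma 7, this step costs at most $2\eta$.

The resulting distribution is generated from $(Z,M(\tilde A))$ using only the independent variables $U,R,\rho,\Xi_a$. Hence a post-processing of $\mathsf{Blind}_M(A)$ is within $5\eta$ of $W^{\mathsf T}A$.

In the other direction, (2) and Lemma 8 recover $P(\tilde A)+U$ exactly from $W^{\mathsf T}A$. By the estimate in step 3, $(Z,\lfloor P(\tilde A)+U\rfloor)$ is within $3\eta$ of $\mathsf{Blind}_M(A)$.

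Every replacement was made conditionally on $G$, with constants that do not depend on the law of the branching program. That law may therefore depend on $X$ and $G^{\mathsf T}X$. ∎

**Proof of Theorem 1(ii).** Draw $W$ and a uniform $u'\in[0,1)$, independently of $G$. Consider the integer matrix $\lfloor\kappa'W^{\mathsf T}\tilde A+u'\rfloor$, with entries truncated to $[-K',K']$.

Since $W^{\mathsf T}\tilde A=(W^{\mathsf T}A)Z^{-1}$, this matrix together with $Z$ is a post-processing of $(Z,W^{\mathsf T}A)$. It is thus $(\varepsilon+\varepsilon_0,\delta+\delta_0)$-label-DP. If no truncation occurs, multiplying it by $Z/\kappa'$ recovers $W^{\mathsf T}A$ to within $\sqrt{mD}\,\|Z\|_2/\kappa'$. Take $\kappa'\ge\sqrt{mD}/\eta$. By Lemma 6(a), we can choose $K'$ so that truncation has probability at most $\eta/2$ for every $A$.

Let $M$ perform this computation on the rounded entries of $\tilde A$, rescaled by $1/\kappa$. Rounding changes each entry of $W^{\mathsf T}\tilde A$ by at most $\sqrt n\|W\|_F/\kappa$. As $u'$ is uniform, the probability that it changes the output tends to $0$ as $\kappa\to\infty$, uniformly in $A$. A large enough $\kappa$ gives both claims. ∎

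## 7 Analysis of hashed-wtd-FLAg

We prove Theorem 3. The column spaces are distinct and have equal dimension. So for $k\ne j$, the set $\{c:A_kc\in\operatorname{col}(A_j)\}$ is a proper subspace of $\mathbb R^D$. Choose a nonzero $c$ outside all these subspaces, and multiply every dataset on the right by one invertible matrix with last column $c$. This is an invertible post-processing of both mechanisms. We may thus assume that the last columns satisfy
$$y_k\notin\operatorname{col}(A_j)\qquad(k\ne j). \tag{3}$$

**The hash function.** Divide $\mathbb R$ into *cells* of length $\zeta$, and each cell into $q$ equal parts. Number the parts of each cell by an independent uniformly random permutation of $[q]$. Let $h(z)$ be the number of the part containing the last coordinate $z_D$.

Put $\phi_j(w)=q\,p_j(h(w^{\mathsf T}A_j))\in[0,q]$. For fixed $w$ we have $\mathbb E_h\phi_j(w)=1$. Factors that evaluate $h$ in different cells are independent.

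**The other datasets average out.** Define
$$\Phi_j(w)=\prod_{k\ne j}\phi_k(w),\qquad\Psi_j(z)=\mathbb E\big[\Phi_j(g)\,\big|\,g^{\mathsf T}A_j=z\big].$$
Let $g'$ be obtained from $g$ by resampling its component orthogonal to $\operatorname{col}(A_j)$. Then $g$ and $g'$ are conditionally i.i.d. given $g^{\mathsf T}A_j$, so
$$\mathbb E\big(\Psi_j(g^{\mathsf T}A_j)-1\big)^2=\mathbb E\big[(\Phi_j(g)-1)(\Phi_j(g')-1)\big]. \tag{4}$$

The $2(J-1)$ numbers $\langle g,y_k\rangle$ and $\langle g',y_k\rangle$, for $k\ne j$, are almost surely distinct. Indeed, the vectors $y_k$ are distinct, and by (3) each $\langle g',y_k\rangle$ has a density given $g$.

When these numbers lie in different cells, the integrand on the right of (4) has mean zero over $h$. Otherwise its absolute value is at most $q^{2J}$, and the probability of this case tends to $0$ with $\zeta$. So the mean of (4) over $h$, summed over $j$, tends to $0$. By Cauchy–Schwarz, for any $\theta>0$ and all small $\zeta$ there is a fixed $h$ with
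$$\mathbb E\big|\Psi_j(g^{\mathsf T}A_j)-1\big|\le\theta\quad\text{for all }j. \tag{5}$$

**The output distribution.** Let $\varphi_j$ be the density of $g^{\mathsf T}A_j$. Let $\bar\varphi_j$ be obtained by averaging $\varphi_j$ over each cell in the last coordinate. We take $\zeta$ small enough that also $\|\varphi_j-\bar\varphi_j\|_1\le\theta$ for all $j$.

Consider the measure with density $\prod_k\phi_k$ relative to $N(0,I_n)$. Its image under $w\mapsto w^{\mathsf T}A_j$ has density $\varphi_j(z)\,q\,p_j(h(z))\,\Psi_j(z)$. By (5), this is within $2q\theta$ in $L^1$ of the probability density
$$\psi_j(z)=\bar\varphi_j(z)\,q\,p_j(h(z)).$$
In particular its total mass is within $2q\theta$ of $1$, so Algorithm 2 is well defined for small $\theta$. After normalization, its output on $A_j$ is within total variation distance $2q\theta$ of $\psi_j$.

**Equivalence.** Given $(z,o)\sim\varphi_j\otimes p_j$, move $z_D$ to a uniform point of the part numbered $o$ in its cell. The result has density $\psi_j$.

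Given $z\sim\psi_j$, record $o=h(z)$ and resample $z_D$ uniformly in its cell. The result has law $\bar\varphi_j\otimes p_j$, which is within $\theta$ of $\varphi_j\otimes p_j$.

Neither operation depends on $j$. Taking $\theta=\min(\eta,1)/(3q)$ completes the proof. ∎

## 8 Lower Bound for All Aggregators

We prove the first part of Theorem 4. The second part is proved in Appendix B.

**The instance.** Put $k=d/2$ and $N=k\lfloor1/\varepsilon^2\rfloor$, so that $k/(2\varepsilon^2)\le N\le k/\varepsilon^2\le n/4$. Let $H\in\{\pm1\}^{N\times k}$ consist of stacked copies of a $k\times k$ Hadamard matrix. Its columns $h_1,\dots,h_k$ are orthogonal. For $s\in\{\pm1\}^N$ and $j\in[k]$, set
$$X=\begin{pmatrix}H&-H\\H&H\\0&0\end{pmatrix},\qquad y^{s,j}=\begin{pmatrix}s\\h_j\\\mathbf 1\end{pmatrix}.$$
The columns $X_j^\pm=(\pm h_j,h_j,0)$ are orthogonal and have equal norms. The last block has at least $n/2$ rows, so every $[X\,|\,y^{s,j}]$ is admissible.

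**The attack.** Let $s$ be uniform, and run the aggregator once on $y^{s,1}$. Since
$$y^{s,j}=y^{s,1}+\tfrac12\big(X_j^++X_j^--X_1^+-X_1^-\big),$$
the output determines $W^{\mathsf T}[X\,|\,y^{s,j}]$ for every $j$. Each of these has exactly the law of the aggregator's output on $y^{s,j}$.

Run the learner on each of them. Put $b_j=1$ if run $j$ returns the feature $X_j^+$, and $b_j=-1$ otherwise. By post-processing, $b$ is an $(\varepsilon,\delta)$-DP function of $s$. With $\sigma_j=\langle h_j,s\rangle$, we bound $\mathbb E\sum_jb_j\sigma_j$ from both sides.

**Accuracy.** We have $\langle X_j^\pm,y^{s,j}\rangle=N\pm\sigma_j$. For $l\neq j$ we have $\langle X_l^\pm,y^{s,j}\rangle=\pm\sigma_l\le N$. So if $\sigma_j\ne0$, the best feature is $X_j^{\operatorname{sign}\sigma_j}$, and every other feature has $\mathsf{val}$ larger by at least $2|\sigma_j|$.

If $2|\sigma_j|>\alpha n$, it follows that $\mathbb E[b_j\sigma_j\mid s]\ge0.8|\sigma_j|$. Otherwise $b_j\sigma_j\ge-|\sigma_j|\ge0.8|\sigma_j|-0.9\alpha n$. The sharp Khintchine inequality [16] states that $\mathbb E|\sigma_j|\ge\sqrt{N/2}$. Therefore
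$$\frac1k\,\mathbb E\sum_jb_j\sigma_j\ge0.565\sqrt N-0.9\,\alpha n. \tag{6}$$

**Privacy.** Let $v=Hb$, so that $\sum_jb_j\sigma_j=\sum_is_iv_i$. We have $|v_i|\le k$ and $\|v\|_1\le\sqrt N\|v\|_2=N\sqrt k$.

Fix $i$ and the other coordinates of $s$. Let $a,a'$ be the expectations of a $[0,k]$-valued function of $b$ under the two values of $s_i$, in either order. Privacy gives $a\le e^\varepsilon a'+\delta k$, and hence
$$a-a'-\tanh(\varepsilon/2)\,(a+a')=\frac{2(a-e^\varepsilon a')}{e^\varepsilon+1}\le\delta k.$$
Applying this to the positive and negative parts of $v_i$ gives $\mathbb E[s_iv_i]\le\frac\varepsilon2\mathbb E|v_i|+\delta k$. Summing over $i$, and using $N\le k/\varepsilon^2$ and $\delta\sqrt N\le0.01$, we get
$$\frac1k\,\mathbb E\sum_jb_j\sigma_j\le\frac{\varepsilon N}{2\sqrt k}+\delta N\le0.51\sqrt N. \tag{7}$$

Together, (6) and (7) give $\alpha n\ge0.06\sqrt N\ge0.03\sqrt d/\varepsilon$. ∎

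The proof is unchanged if the mechanism also publishes information about $W$, such as the bags released by the sampled mechanism of [1].

## 9 Conclusions

The restriction of noise-free aggregation to linear regression comes from the choice of weights. With suitable weights, the Gaussian aggregates of [1] supply a basis in which any private algorithm can be run. The constraint that remains is that linear recombinations of the columns come for free, and for feature selection this replaces $\log d$ by $\sqrt d$. It remains open whether Corollary 2 can be achieved for rich classes with polynomially many aggregates and weights of moderate precision.

## Appendix A: Utility Analysis for Nonlinear Regression

We prove Corollary 2 by constructing a curator that knows $X$ and $G^{\mathsf T}X$.

**What the curator sees.** Let $\nu\in\mathbb R^D$ be a unit normal to $\operatorname{col}(G^{\mathsf T}X)$, chosen as a function of $G^{\mathsf T}X$. Write $G^{\mathsf T}y=G^{\mathsf T}X\beta+z\nu$. The learner can compute $\beta$ and $z$ from $Z$. Since $Z\binom{-\beta}{1}=z\nu$, we have
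$$\tilde y:=\tilde A\nu=(y-X\beta)/z.$$

Put $\tau=200/\sqrt{\gamma n}$, $B=100D^{3/2}$ and $\xi=\tau/\sqrt n$. By Lemma 6, $z\sim N(0,\|r\|_2^2)$, and with probability at least $0.97$,
$$2/\tau\le|z|\le3\sqrt n,\qquad\|\tilde A\|_F\le B. \tag{8}$$

**The curator.** For each $f\in\mathcal F$, consider the ball of radius $B+\tau\sqrt n$ in the span of $f(X)\in\mathbb R^n$ and the columns of $X$. This span has dimension at most $D$. By the volume bound, the ball has a $\xi$-net of size at most
$$\big(1+2(B+\tau\sqrt n)/\xi\big)^D\le(4n^3)^D.$$
The candidates are the points of these nets. Each is stored with a function $g(x)=af(x)+b^{\mathsf T}x$ that takes those values on $X$.

The curator rescales its rounded entries by $1/\kappa$, truncates them to $[-B-1,B+1]$, and multiplies by $\nu$ to obtain a vector $\hat y$. We take $\kappa\ge\max(1,\sqrt{nD}/\xi)$, so that $\|\hat y-\tilde y\|_2\le\xi$ under (8). The curator then runs the exponential mechanism with parameter $\varepsilon/2$ to minimize
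$$\mathcal L(\hat y,g)=\sum_i\min\{(\hat y_i-g(x_i))^2,\tau^2\}.$$
From its output $\hat g$ the learner forms $\hat f(x)=\operatorname{clip}_{[-1,1]}(\beta^{\mathsf T}x+z\hat g(x))$.

**Privacy.** For every $\nu$, replacing one row changes each score by at most $\tau^2$. By (1) and Fact 5, $Z$ is $(\varepsilon/2,\delta/2)$-label-DP. So the blinded curator is $(\varepsilon,\delta/2)$-label-DP. Theorem 1(i) with $\eta=\min(\delta/8,0.01)$ gives an $(\varepsilon,\delta)$-label-DP aggregator.

**Utility.** Assume (8), and let $f$ be the best member of $\mathcal F$. The function $g^*(x)=(f(x)-\beta^{\mathsf T}x)/z$ satisfies $g^*(X)=\tilde y+(f(X)-y)/z$. This vector has norm at most $B+\tau\sqrt n$, so it is within $\xi$ of a candidate. Moreover, $z^2\mathcal L(\tilde y,g^*)\le\mathsf{val}(A,f)$.

Moving either argument of $\mathcal L$ by $\xi$ in $\ell_2$ changes it by at most $2\tau\sqrt n\,\xi=2\tau^2$. So with probability at least $0.99$,
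$$\mathcal L(\tilde y,\hat g)\le\mathcal L(\tilde y,g^*)+6\tau^2+\frac{4\tau^2}{\varepsilon}\log\big(100|\mathcal F|(4n^3)^D\big).$$

Since $|y_i|\le1$ and $|z|\tau\ge2$,
$$(y_i-\hat f(x_i))^2\le\min\{z^2(\tilde y_i-\hat g(x_i))^2,\,4\}\le z^2\min\{(\tilde y_i-\hat g(x_i))^2,\tau^2\}.$$
Thus $\mathsf{val}(A,\hat f)\le z^2\mathcal L(\tilde y,\hat g)$. Finally, $z^2\tau^2=O(1/\gamma)$ by (8), which gives the stated bound. The total failure probability, including $\eta$, is at most $0.05$. ∎

## Appendix B: Utility Analysis for Feature Selection

We prove the second part of Theorem 4. Let $\Pi$ be the projection onto $\operatorname{col}(X)^\perp$, and let $k=\lceil C'L\rceil$ for a large constant $C'$. Draw standard Gaussian matrices $G'\in\mathbb R^{n\times k}$ and $\Xi\in\mathbb R^{k\times d}$, and use the weights
$$W=[\,\Pi G'\,|\,X+\tau\,\Pi G'\Xi\,].$$
The feature aggregates are the constants $0$ and $X^{\mathsf T}X$. The label aggregates are $z=G'^{\mathsf T}r\sim N(0,\|r\|_2^2I_k)$ and $X^{\mathsf T}y+\tau\,\Xi^{\mathsf T}z$.

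By Lemma 6(b), $z$ is distributed as a post-processing of $d+k$ Gaussian aggregates. So by (1) and Fact 5 it is $(\varepsilon/2,\delta/3)$-label-DP. By chi-squared concentration, $k\gamma n/2\le\|z\|_2^2\le2kn$ except with probability $\min(\delta/3,0.01)$.

Given $z$, the second block is $X^{\mathsf T}y$, which has $\ell_2$ sensitivity at most $2\sqrt d$, plus Gaussian noise of standard deviation $\tau\|z\|_2$. Take $\tau=\Theta\big(\sqrt{dL/(k\gamma n)}/\varepsilon\big)$, so that this block is $(\varepsilon/2,\delta/3)$-DP whenever $z$ is in the above range. By composition, the aggregator is $(\varepsilon,\delta)$-label-DP.

With probability at least $0.9$, every coordinate of $X^{\mathsf T}y$ is obtained with error
$$O\big(\tau\sqrt{kn\log d}\big)=O\big(\sqrt{dL\log d/\gamma}\,/\varepsilon\big).$$
The loss of feature $c$ is $\|y\|_2^2+(X^{\mathsf T}X)_{cc}-2(X^{\mathsf T}y)_c$, and the first term does not depend on $c$. Minimizing the estimate of the other two terms gives the claimed error. ∎
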